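\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MI}{\mathbb{I}}
\newcommand{\Err}{\mathcal{E}}
\renewcommand{\b}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{Monitoring Correlated Wiener Sources: One-Bit Updates without Feedback are Order-Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider real-time monitoring of $M$ correlated Gaussian random walks with increment covariance $Q$. In each slot, one sensor sends one bit over a memoryless binary-input channel of capacity $C$. We show that sensors which receive no feedback and store no past samples can achieve a time-average error of at most $500(\tr\sqrt Q)^2/C$. They need only a random seed shared with a base station that knows $Q$, and two numbers each, computed from $Q$ and the channel. A single encoder that sees all sources in advance and has perfect feedback cannot go below $(\tr\sqrt Q)^2/(15C)$. Hence separate encoding, zero delay, and the absence of memory and feedback together cost at most a universal constant factor. We also determine the price of ignoring correlation at feedback-free sensors. For unit variances, the worst-case loss is $\Theta(\sqrt M)$, and it is $\Theta(\log M)$ when $\sqrt Q$ has constant diagonal. The constant-factor guarantee extends to symmetric system matrices $0\preceq A\preceq I$. For arbitrary Gaussian processes, we bound a combined error and communication cost within a squared logarithmic factor of optimal.
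\end{abstract}

\section{Introduction}

\subsection{Motivation}
Sensors that observe a common environment produce correlated data, so an update from one of them tells the monitor something about the others. Ramakanth, Tripathi and Modiano \cite{rtm} studied this effect for $M$ correlated random walks, of which one can be observed per slot. They concluded that correlation matters a great deal to the estimator, while the scheduler can largely disregard it and rely on Age of Information (AoI). This suggests an appealing architecture, with very simple sensors and all the work done at the base station.

Their packets, however, carry exact real numbers. With finite packets, it is unclear that a simple sensor can send anything that lets the base station exploit correlation. Consider strongly correlated sources of unit variance, each heard once in about $M$ slots. The base station may be able to predict a source to within $O(1)$ from the other sensors' updates. The sensor does not know this prediction, and its own value has moved by about $\sqrt M$ since it last transmitted. Describing that move to a useful precision takes about $\frac12\log_2M$ bits. The sensor could send only the low-order bits, but these are sometimes misread, and each misreading corrupts the predictions used to read the other sensors.

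We show that this obstacle costs only a constant factor. In our policy, a randomly chosen sensor quantizes its current value at a randomly chosen resolution and sends the parity of the result. For every number of sources, every increment covariance $Q$ and every memoryless binary-input channel of capacity $C$, the error is of order
\[
(\tr\sqrt Q)^2/C .
\]
This is also the order of Shannon's limit, in which one encoder sees all the sources and delay is unrestricted. The policy assumes a shared random seed and a base station that knows $Q$. Our constants are explicit but large, and we have not optimized them.

We then return to the question raised in \cite{rtm} of whether correlation can be ignored. Our sensors depend on $Q$ only through the diagonal of $\sqrt Q$. If feedback-free sensors know nothing about $Q$ except that the variances equal one, the unavoidable loss is of order $\sqrt M$. In homogeneous networks a uniform schedule suffices, yet a loss of order $\log M$ remains, because the sensors do not know which resolution is useful.

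\subsection{Prior Works}
For a Wiener source sampled independently of its values, the monitoring error is proportional to AoI \cite{sun}, and weighted AoI can be minimized within a factor of two by a randomized schedule \cite{kadota}. The closest work to ours is \cite{rtm}, whose source model we adopt. It bounds the error of each correlated source between two multiples of its AoI. The resulting approximation factors depend on $Q$ and can diverge as $Q$ becomes singular. Later work treats inference losses that depend jointly on the ages \cite{shisher}, and shows that the ages do not determine the error when the receiver keeps all samples \cite{li}. These papers do not quantize.

One-bit tracking of a single Wiener process is studied in \cite{guo,cosandal}. For vector sources, sign-of-innovation filters \cite{soi} and coded Kalman filters \cite{han} require the transmitter to know the receiver's prediction. Without feedback, a single encoder can keep the error bounded over a noisy channel using tree-like codes, including random labelings of quantization cells \cite{sahai,ors}. Results on separate encoding of correlated sources use long blocks \cite{kashyap,ceo}, allow decoding delay \cite{chang}, or assume a bounded field \cite{wang}. We know of no earlier zero-delay, feedback-free scheme whose ratio to Shannon's limit is bounded uniformly over the number of sources and their covariance.

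Several of our ingredients are borrowed. The parity of a dithered quantizer is the universal quantizer of Boufounos \cite{boufounos}. Decoding such values against a prediction or side information appears in \cite{modadc,wz}. Sampling the residual of a coarser estimate is the idea of multilevel approximation \cite{ww}, and our sampling probabilities are causal analogues of ridge leverage scores \cite{am}. The new step is a bound on how misread bits propagate through a cascade of Kalman filters, with no dependence on the dimension or the time horizon.

\subsection{Outline}
Section \ref{sec:model} gives the model, and Section \ref{sec:kalman} collects facts about an auxiliary Kalman filter. Section \ref{sec:lower} proves the lower bound. Section \ref{sec:design} constructs the one-bit policy. Section \ref{sec:scaling} contains the main result, Theorem \ref{thm:main}, and the price of ignoring correlation. Section \ref{sec:ext} treats more general dynamics. The longer proofs are in the appendices.

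\subsection{Notation}
Vectors are bold, $x^i_t$ is coordinate $i$ of $\b x_t$, and $\b e_i$ is the $i$th standard basis vector. We write $S=\sqrt Q$ for the positive semidefinite square root, $s_{ii}$ for its diagonal entries, and $s=\tr S$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Mutual information is $\MI(\cdot\,;\cdot)$, in nats, and $u_+=\max(u,0)$.

\section{Problem Formulation}\label{sec:model}

\subsection{System Model}
Sensor $i\in\{1,\dots,M\}$ observes coordinate $i$ of
\begin{equation}\label{eq:model}
\b x_{t+1}=\b x_t+\b w_t,\qquad \b x_0=0,
\end{equation}
where the $\b w_t\sim\mathcal N(0,Q)$ are independent. The matrix $Q\neq0$ may have any rank. In slot $t\ge1$, at most one sensor $i_t$ sends a bit $b_t\in\{\pm1\}$. The base station receives the output $y_t$ of a memoryless channel, common to all sensors, with capacity $C\in(0,\log2]$.

The sensors and the base station share a random seed, independent of the sources and the channel noise. A policy is \emph{feedback-free} if the schedule depends only on the seed, and $b_t$ depends only on the seed and on the values observed so far by sensor $i_t$. It is \emph{memoryless} if, of these values, only the current one is used. The base station knows $Q$, and forms $\hat{\b x}_t$ from the seed and $y_1,\dots,y_t$. The total and long-run errors are
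\[
\Err_T=\sum_{t=1}^T\E\|\b x_t-\hat{\b x}_t\|^2,\qquad \bar\Err=\limsup_{T\to\infty}\frac{\Err_T}{T}.
\]

We use the channel through one statistic. For a uniform input $b$, let $g(y)=\E[b\mid y]\in[-1,1]$ and $\eta=\E[g(y)^2]$. Then
\begin{equation}\label{eq:eta}
\E[g(y)\mid b]=\eta b,\qquad C\le\eta\le1 .
\end{equation}
Indeed, the law of $y$ given $b$ has density $1+bg$ with respect to the unconditional law, under which $\E g=0$. This gives the identity. Capacity is at most the larger of the two divergences $\E[(1\pm g)\log(1\pm g)]$, and each is at most $\E[\pm g(1\pm g)]=\eta$. Erasing the output independently with probability $1-p$ replaces $\eta$ by $p\eta$.

\subsection{Setting up the Benchmark}
Let $D_T(C)$ be the infimum of $\Err_T/T$ over all joint laws of the source and an estimate with $\MI(\b x_{1:T};\hat{\b x}_{1:T})\le TC$. \emph{Shannon's limit} is
\[
D(C)=\liminf_{T\to\infty}D_T(C).
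\]
Since $T$ channel uses convey at most $TC$ nats even with feedback, every policy above has $\bar\Err\ge D(C)$. The bound also holds for a single encoder with perfect feedback that sees $\b x_{1:T}$ in advance, with decoding postponed to slot $T$. It covers schedules chosen by the base station from past outputs. It does not cover schemes that convey extra information through the identity of the transmitter.

\section{Kalman Filter: An Auxiliary Problem}\label{sec:kalman}
Let $(\b x_t)_{t\ge1}$ be any zero-mean Gaussian process in $\mathbb R^M$, and let $K_T$ be the covariance of $\b x_{1:T}$. Imagine that \emph{all} coordinates are observed in every slot, as
\begin{equation}\label{eq:aux}
\b z_t=\b x_t+\sqrt\theta\,\b\nu_t ,
\end{equation}
where the $\b\nu_t$ are standard Gaussian and independent of each other and of the source. Our policy will imitate this observation model at many values of $\theta$ simultaneously.

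The predictor $\E[\b x_t\mid\b z_{1:t-1}]$ equals $(H\b z)_t$ for a strictly causal linear map $H=H(\theta)$, with entries $H_{ti,uk}$. Let $P_t(\theta)$ be its error covariance, with diagonal entries $p_{t,i}(\theta)$. Define
\[
F_T(\theta)=\log\det(I+K_T/\theta)=2\,\MI(\b x_{1:T};\b z_{1:T}),
\]
and $F(\theta)=\lim_TF_T(\theta)/T$ when the limit exists.

\begin{lemma}\label{lem:kalman}
For every zero-mean Gaussian process and every $\theta>0$:
\begin{enumerate}
\item[(a)] $p_{t,i}=\E\big[((I-H)\b x)_{t,i}^2\big]+\theta\sum_{u,k}H_{ti,uk}^2$.
\item[(b)] $|H_{ti,uk}|\le\sqrt{p_{t,i}\,p_{u,k}}/\theta$.
\item[(c)] On the first $T$ slots, $\|I-H\|^2\le1+\max_{t\le T}\tr P_t/\theta$.
\item[(d)] $F_T(\theta)=\sum_{t\le T}\log\det(I+P_t/\theta)$.
\item[(e)] $p_{t,i}(\theta)\le p_{t,i}(4\theta)\le4p_{t,i}(\theta)$, and $p_{t,i}(\theta)\to\E(x_t^i)^2$ as $\theta\to\infty$.
\end{enumerate}
\end{lemma}
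These are standard consequences of Gaussian conditioning, and Appendix \ref{app:kalman} derives them. For random walks, the predictor can be solved explicitly.

\begin{lemma}\label{lem:wiener}
For the model \eqref{eq:model}, with $\lambda_1,\dots,\lambda_M$ the eigenvalues of $Q$,
\[
P_t(\theta)\preceq(\sqrt\theta+s)\,S,\qquad F(\theta)=\sum_{k}2\arsinh\Big(\tfrac12\sqrt{\lambda_k/\theta}\Big).
\]
\end{lemma}
\begin{proof}
The filter decouples in an eigenbasis of $Q$. Along eigenvalue $\lambda$, the variance obeys $p_1=\lambda$ and $p_{t+1}=\lambda+\theta p_t/(\theta+p_t)$. It increases to the nonnegative root of $p^2=\lambda(p+\theta)$, which is at most $\sqrt{\lambda\theta}+\lambda\le(\sqrt\theta+s)\sqrt\lambda$. Writing $1+p/\theta=e^{2u}$ turns the equation into $2\sinh u=\sqrt{\lambda/\theta}$. Now apply Lemma \ref{lem:kalman}(d).
\end{proof}

\section{Monitoring Error and Information}\label{sec:lower}
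The next inequality is a familiar device from rate-loss arguments \cite{zamir}.

\begin{lemma}\label{lem:info}
Let $\b x=\b x_{1:T}$, let $\hat{\b x}$ be a function of a random variable $W$, and let $\b z$ be given by \eqref{eq:aux} with noise independent of $(\b x,W)$. Then $\MI(\b x;\b z\mid W)\le\Err_T/(2\theta)$. Consequently,
\begin{equation}\label{eq:converse}
\Err_T\ge\theta\big(F_T(\theta)-2\,\MI(\b x;W)\big).
\end{equation}
\end{lemma}
\begin{proof}
The conditional information is at most the expected divergence of $\mathcal N(\b x,\theta I)$ from $\mathcal N(\hat{\b x},\theta I)$, which is $\Err_T/(2\theta)$. Then use $\MI(\b x;\b z)\le\MI(\b x;W)+\MI(\b x;\b z\mid W)$.
\end{proof}

\begin{theorem}\label{thm:lower}
For the model \eqref{eq:model} and $0<C\le\log2$, we have $D(C)\ge s^2/(15C)$.
\end{theorem}
\begin{proof}
Take $\sqrt\theta=s/(2\sinh2C)$. Since $\arsinh$ is subadditive on $[0,\infty)$, Lemma \ref{lem:wiener} gives $F(\theta)\ge4C$. By \eqref{eq:converse}, $D(C)\ge2C\theta=Cs^2/(2\sinh^22C)$. Convexity gives $\sinh2C\le15C/(8\log2)<2.71C$, and $2\cdot2.71^2<15$.
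\end{proof}

The order $s^2/C$ is what reverse water-filling predicts from Berger's formula for one Wiener process \cite{berger}. Our contribution is to attain it with memoryless, feedback-free sensors.

\section{Design of One-Bit Policies}\label{sec:design}

\subsection{Reading One Bit}
A single parity bit lets the base station estimate the difference between the sensor's value $x$ and a reference $r$ that the sensor does not know.

\begin{lemma}\label{lem:bit}
Fix reals $x,r$ and $\Delta>0$. Let $U$ be uniform on $[0,2)$, and set
\begin{equation}\label{eq:bits}
b=(-1)^{\lfloor x/(2\Delta)+U\rfloor},\qquad c=(-1)^{\lfloor r/(2\Delta)+U+1/2\rfloor}.
\end{equation}
If $y$ is the channel output for input $b$, then $\E[g(y)^2]=\eta$ and
\[
\E[g(y)c]=\frac\eta\Delta\,(x-r+\beta),\qquad\text{where }|\beta|\le2(|x-r|-\Delta)_+ .
\]
\end{lemma}
\begin{proof}
The bit $b$ is uniform, which gives the first claim. By \eqref{eq:eta}, $\E[g(y)c]=\eta\,\E[bc]$. The autocorrelation of the square wave $(-1)^{\lfloor u\rfloor}$ is the $2$-periodic function $\Lambda$ with $\Lambda(u)=1-2|u|$ on $[-1,1]$. So $\Delta\E[bc]=\Delta\Lambda\big(\frac{x-r}{2\Delta}-\frac12\big)$. This is a $1$-Lipschitz function of $x-r$, and it equals $x-r$ when $|x-r|\le\Delta$.
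\end{proof}

The reading is thus exactly unbiased when the reference is within $\Delta$ of the truth. We call the opposite event an \emph{overflow}.

\subsection{Multiscale Parity (MP) Policy}
The policy has levels $j=0,1,2,\dots$, and each level takes its reference from the next coarser one. Its parameters are a number $\theta>0$, ranges $\Delta^{(j)}_{t,i}\ge0$, and integers $0\le J_1\le J_2\le\cdots$. Put $\theta_j=4^j\theta$. We require that
\begin{equation}\label{eq:mu}
\mu^{(j)}_{t,i}:=\frac{(\Delta^{(j)}_{t,i})^2}{\eta\,\theta_j}\qquad\text{satisfies}\qquad\sum_{i,j}\mu^{(j)}_{t,i}\le1\quad\text{for all }t.
\end{equation}

\emph{Sensors.} Independently in each slot, the seed selects $(i_t,j_t)=(i,j)$ with probability $\mu^{(j)}_{t,i}$, together with a fresh dither $U_t$. With the remaining probability the slot is idle. The selected sensor sends the bit $b$ of \eqref{eq:bits}, with $x=x^i_t$ and $\Delta=\Delta^{(j)}_{t,i}$.

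\emph{Base station.} Level $j$ runs the predictor $H(\theta_j)$ on synthetic observations $\b z^{(j)}$:
\begin{equation}\label{eq:decoder}
\hat{\b x}^{(j)}_t=\big(H(\theta_j)\b z^{(j)}\big)_t,\qquad
\b r^{(j)}_t=\begin{cases}\hat{\b x}^{(j+1)}_t,&j<J_t,\\0,&j\ge J_t,\end{cases}\qquad
\b z^{(j)}_t=\b r^{(j)}_t+\b\zeta^{(j)}_t .
\end{equation}
If $(i_t,j_t)=(i,j)$, then
\[
\b\zeta^{(j)}_t=\frac{\theta_j}{\Delta^{(j)}_{t,i}}\,g(y_t)\,c_t\,\b e_i ,
\]
where $c_t$ is given by \eqref{eq:bits} with $r=r^{(j)}_{t,i}$. At every level that was not selected, $\b\zeta^{(j)}_t=0$. The output is $\hat{\b x}_t=\hat{\b x}^{(0)}_t$.

The recursion is well defined because each $H(\theta_j)$ is strictly causal. The output at time $t$ involves only the levels $0,\dots,J_t$.

\begin{theorem}[Performance of the MP policy]\label{thm:mp}
Let $(\b x_t)$ be any zero-mean Gaussian process, and let the parameters satisfy \eqref{eq:mu}. Suppose there are numbers $v^{(j)}_{t,i}$ such that, for all $t,i,j$,
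\begin{enumerate}
\item[(V1)] $p_{t,i}(\theta_j)\le v^{(j)}_{t,i}$,
\item[(V2)] $v^{(j)}_{t,i}\le v^{(j+1)}_{t,i}\le4v^{(j)}_{t,i}$,
\item[(V3)] $\E(x^i_t)^2\le v^{(J_t)}_{t,i}$,
\item[(V4)] $(\Delta^{(j)}_{t,i})^2\ge15(j+1)\,v^{(j+1)}_{t,i}$.
\end{enumerate}
Then $\Err_T\le4\sum_{t\le T}\sum_iv^{(0)}_{t,i}$ for every $T$.
\end{theorem}

The proof is in Appendix \ref{app:mp}. It splits the error at each level into two parts. The first comes from the source and the sampling noise. It has light tails in every coordinate, \emph{whether or not overflows have occurred}. The second is caused by overflows. It may concentrate on a few sensors, so we control only its total energy, which grows by at most a fixed factor from one level to the next. The factor $j+1$ in (V4) makes new overflows at level $j$ rare enough to outweigh this growth. No union bound over sensors or slots is needed.

\section{Scaling of the Monitoring Error}\label{sec:scaling}

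\subsection{Sensors Tuned to the Correlation}
\begin{theorem}\label{thm:main}
Consider the model \eqref{eq:model} with any $M$, any $Q$ and any memoryless binary-input channel of capacity $C>0$. Choose weights $\gamma_i\ge s_{ii}$, and let $\gamma=\sum_i\gamma_i$. The MP policy with
\begin{equation}\label{eq:params}
\theta=\frac{15000\,\gamma^2}{\eta^2},\qquad(\Delta^{(j)}_{t,i})^2=\frac{3750\,(j+1)2^j\gamma\gamma_i}{\eta},\qquad J_t=\lceil\log_2t\rceil
\end{equation}
is memoryless and feedback-free, and has $\Err_T/T\le500\,\gamma s/\eta$ for every $T$. In particular, for $\gamma_i=s_{ii}$,
\begin{equation}\label{eq:main}
\boxed{\ \frac{(\tr\sqrt Q)^2}{15\,C}\ \le\ D(C)\ \le\ \bar\Err\ \le\ \frac{500\,(\tr\sqrt Q)^2}{C}.\ }
\end{equation}
\end{theorem}
\begin{proof}
The selection probabilities are
\[
\mu^{(j)}_{t,i}=\frac{\gamma_i}{\gamma}\cdot\frac{j+1}{2^{j+2}},
\]
and they sum to one. Take $v^{(j)}_{t,i}=125\cdot2^j\gamma s_{ii}/\eta$. Conditions (V2) and (V4) are immediate. Condition (V1) follows from Lemma \ref{lem:wiener}, because $s\le\gamma$, $\eta\le1$ and $\sqrt{15000}+1<125$. Condition (V3) holds because $Q\preceq sS$, so that $\E(x^i_t)^2\le ts\,s_{ii}$. Theorem \ref{thm:mp} gives the error bound, and \eqref{eq:main} follows from \eqref{eq:eta} and Theorem \ref{thm:lower}.
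\end{proof}

\subsection*{Remarks on the Policy}
Sensor $i$ needs two numbers: its share $\gamma_i/\gamma$ of the slots and its finest range $\Delta^{(0)}_{t,i}$. Neither changes with time. The estimate at time $t$ uses $O(\log t)$ ordinary Kalman filters.

Even the schedule can be dropped. Let each sensor transmit independently with probability $\gamma_i/(2\gamma)$, as in slotted ALOHA, and let collisions be lost. Sensor $i$ then transmits alone with probability at least $\gamma_i/(4\gamma)$. The base station knows the seed and can discard packets at random to make this probability exact. This reproduces the MP policy with $\eta/4$ in place of $\eta$. So the upper bound in \eqref{eq:main} holds with $2000$ in place of $500$, without acknowledgments.

For comparison, the upper bound of \cite[Theorem 3]{rtm} with exact real packets is $(\sum_i\sqrt{q_{ii}})^2-\tr Q$. For $Q=(1-\frac1M)\b1\b1^T+\frac1MI$, it equals $M^2-M$. Here $s\le2\sqrt M$, so the MP policy achieves $2000M$ with one noiseless bit per slot.

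\subsection{Sensors that Ignore the Correlation}
Call a feedback-free policy \emph{blind} on a class $\mathcal Q$ of covariances if its schedule and encoders are the same for all $Q\in\mathcal Q$. The encoders may have unlimited memory, and the base station still knows $Q$. Define
\[
\rho(\mathcal Q)=\inf_{\text{blind policies}}\ \sup_{Q\in\mathcal Q}\ \frac{\bar\Err}{(\tr\sqrt Q)^2/C}.
\]
By \eqref{eq:main}, this is the best guaranteed ratio to Shannon's limit, up to universal constants.

Let $\mathcal Q_1$ be the class of covariances with unit diagonal. Let $\mathcal Q_{\rm hom}\subset\mathcal Q_1$ consist of the \emph{homogeneous} ones, for which $\sqrt Q$ also has constant diagonal. This includes every $Q\in\mathcal Q_1$ that is invariant under a transitive group of permutations, such as equicorrelated sources and stationary fields on a ring or torus.

\begin{theorem}\label{thm:blind}
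For the model \eqref{eq:model} with $M=4^L$, $L\ge1$, and any memoryless binary-input channel with $C>0$,
\[
\frac{\sqrt M}{60}\le\rho(\mathcal Q_1)\le500\sqrt M,\qquad\frac L{20}\le\rho(\mathcal Q_{\rm hom})\le1000(L+1).
\]
Both upper bounds are achieved by memoryless sensors.
\end{theorem}

The proof is in Appendix \ref{app:blind}. The first upper bound uses $\gamma_i=\sqrt{q_{ii}}$, which gives the randomized AoI schedule of \cite{kadota,rtm}. That schedule therefore attains the best worst-case order available to blind sensors. The logarithmic lower bound treats the sensors as multiple descriptions of one random walk, and adapts the converse method of Ozarow \cite{ozarow} and Tian, Mohajer and Diggavi \cite{tian}.

\section{Extensions to More General Dynamics}\label{sec:ext}

\subsection{Symmetric $A$ Matrices}
Now let
\begin{equation}\label{eq:A}
\b x_{t+1}=A\b x_t+\b w_t,\qquad\b x_0=0,\qquad A=A^T,\quad0\preceq A\preceq I .
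\end{equation}
This includes correlated autoregressive sources with different time constants, and diffusion on a graph. The matrices $A$ and $Q$ need not commute.

\begin{theorem}[Extension of Theorem \ref{thm:main}]\label{thm:A}
For the model \eqref{eq:A}, any $Q$ and any memoryless binary-input channel with $C>0$, there is an MP policy with time-invariant ranges such that $\Err_T/T\le5\cdot10^5\,D(C)$ for every $T$.
\end{theorem}
The proof, in Appendix \ref{app:A}, shows that coarser levels again need geometrically fewer bits.

The statement fails for unstable systems, for a known reason \cite{sahai}. Take a scalar source with $a^2=5/4$ and noise variance $q$, over an erasure channel with erasure probability $4/5$. Then $C>\log a$, so $D(C)$ is finite. However, the last $k$ slots are all erased with probability $(4/5)^k$. Every causal scheme therefore has error at least $q\sum_{k\le t}(4/5)^ka^{2(k-1)}=4qt/5$ at time $t$.

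\subsection{Arbitrary Gaussian Processes}
A general process may produce information in bursts. We therefore allow several transmissions within a slot, at times chosen independently of the source, and charge for each one. Let $N_T$ be the expected number of transmissions in the first $T$ slots. By \eqref{eq:converse}, every such scheme, even with a joint encoder and delay, satisfies
\[
\Err_T+2\theta CN_T\ge\theta F_T(\theta).
\]

\begin{theorem}\label{thm:general}
For every zero-mean Gaussian process, every $\theta>0$ and every memoryless binary-input channel with $C>0$, there is a memoryless, feedback-free policy of this kind such that, for all $T$,
\[
\Err_T\le16\,\theta F_T(\theta),\qquad N_T\le\frac{240}{C}\sum_{j\ge1}j\,F_T(4^j\theta).
\]
Hence $\Err_T+2\theta CN_T\le1000\,\ell^2\,\theta F_T(\theta)$, where $\ell=\lceil\log_4(1+\|K_T\|/\theta)\rceil$.
\end{theorem}
The proof is in Appendix \ref{app:general}. For a stable system matrix, symmetric or not, $\ell$ is bounded in $T$.

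\section{Conclusion}
For correlated Wiener sources, memoryless sensors that send single bits and never listen come within a universal constant factor of Shannon's limit. All they need to know about the covariance is the diagonal of its square root. Without that knowledge, the worst-case loss for unit variances is of order $\sqrt M$, or $\log M$ in homogeneous networks. We have not determined the best constant in \eqref{eq:main}, or whether the factor $\ell^2$ in Theorem \ref{thm:general} can be removed.

\appendices

\section{Proof of Lemma \ref{lem:kalman}}\label{app:kalman}
The prediction error is $(I-H)\b x-\sqrt\theta H\b\nu$, and its two terms are independent. This gives (a).

Let $B=\mathrm{Cov}(\b x_t,\b x_{1:t-1})$. Block row $t$ of $H$ is $B(K_{t-1}+\theta I)^{-1}$, and
\[
\mathrm{Cov}(\b x_t,\b x_{1:t-1}\mid\b z_{1:t-1})=B-B(K_{t-1}+\theta I)^{-1}K_{t-1}=\theta B(K_{t-1}+\theta I)^{-1}.
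\]
So for $u<t$, the number $\theta H_{ti,uk}$ is the conditional covariance of $x^i_t$ and $x^k_u$. Their conditional variances are $p_{t,i}$ and at most $p_{u,k}$. The Cauchy--Schwarz inequality gives (b).

The innovations $(I-H)\b z$ are independent across slots, so
\[
(I-H)(K_T+\theta I)(I-H)^T=\mathrm{diag}(P_1+\theta I,\dots,P_T+\theta I).
\]
Dropping $K_T\succeq0$ gives (c). Taking determinants gives (d), since $\det(I-H)=1$.

Finally, $p_{t,i}$ is the minimum of the right side of (a) over strictly causal $H$, which gives the inequalities in (e). The limit follows from $P_t=\mathrm{Cov}(\b x_t)-B(K_{t-1}+\theta I)^{-1}B^T$. \qed

\section{Proof of Theorem \ref{thm:mp}}\label{app:mp}
Fix $T$, and restrict all sequences and maps to the first $T$ slots. Write $H^{(j)}=H(\theta_j)$, $\kappa_j=\sqrt{15(j+1)}$ and $V=\sum_{t,i}v^{(0)}_{t,i}$. If some $v^{(j)}_{t,i}=0$, then $x^i_t=0$ almost surely by (V2) and (V3). The corresponding row and column of every $H^{(j)}$ vanish, so we omit such coordinates.

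\emph{Step 1: Splitting the error.} Let $\mathcal F_t$ be generated by the \emph{entire} source path and by the selections, dithers and channel outputs of slots $1,\dots,t$. Both $\b x_t$ and $\b r^{(j)}_t$ are $\mathcal F_{t-1}$-measurable. The vector $\b\zeta^{(j)}_t$ has at most one nonzero entry. Lemma \ref{lem:bit} and \eqref{eq:mu} therefore give
\begin{equation}\label{eq:moments}
\E[\b\zeta^{(j)}_t\mid\mathcal F_{t-1}]=\b x_t-\b r^{(j)}_t+\b\beta^{(j)}_t,\qquad
\E[\b\zeta^{(j)}_t\b\zeta^{(j)T}_t\mid\mathcal F_{t-1}]=\theta_jI,
\end{equation}
where
\begin{equation}\label{eq:beta}
|\beta^{(j)}_{t,i}|\le2\big(|x^i_t-r^{(j)}_{t,i}|-\Delta^{(j)}_{t,i}\big)_+ .
\end{equation}
Let $\b n^{(j)}_t=\b\zeta^{(j)}_t-\E[\b\zeta^{(j)}_t\mid\mathcal F_{t-1}]$. Then $\b z^{(j)}=\b x+\b n^{(j)}+\b\beta^{(j)}$, and hence
\begin{equation}\label{eq:split}
\b x-\hat{\b x}^{(j)}=\b a^{(j)}-\b d^{(j)},\qquad
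\b a^{(j)}=(I-H^{(j)})\b x-H^{(j)}\b n^{(j)},\qquad
\b d^{(j)}=H^{(j)}\b\beta^{(j)} .
\end{equation}

\emph{Step 2: The first part has light tails.} Fix $t,i,j$, and write $a=a^{(j)}_{t,i}$ and $v=v^{(j)}_{t,i}$. Let $\xi_u=\sum_kH^{(j)}_{ti,uk}\zeta^{(j)}_{u,k}$. Then
\[
a=a_0-\sum_{u<t}\big(\xi_u-\E[\xi_u\mid\mathcal F_{u-1}]\big),
\]
where $a_0=((I-H^{(j)})\b x)_{t,i}$ is centered Gaussian and $\mathcal F_0$-measurable. By \eqref{eq:moments}, the conditional second moment
\[
\sigma_u^2:=\E[\xi_u^2\mid\mathcal F_{u-1}]=\theta_j\sum_k(H^{(j)}_{ti,uk})^2
\]
is deterministic. Lemma \ref{lem:kalman}(a) and (V1) give $\E a_0^2+\sum_u\sigma_u^2\le v$. The terms of $a$ are orthogonal, so
\begin{equation}\label{eq:second}
\E a^2\le v .
\end{equation}
By Lemma \ref{lem:kalman}(b), (V1), (V2) and (V4),
\[
|\xi_u|\le\max_k\frac{\sqrt{v\,v^{(j)}_{u,k}}}{\theta_j}\cdot\frac{\theta_j}{\Delta^{(j)}_{u,k}}\le\frac{\sqrt v}{\kappa_j}.
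\]
Let $|\lambda|\le\kappa_j/\sqrt v$. Since $e^w\le1+w+\frac34w^2$ for $|w|\le1$,
\[
\E[e^{-\lambda\xi_u}\mid\mathcal F_{u-1}]\le\exp\big(-\lambda\E[\xi_u\mid\mathcal F_{u-1}]+\tfrac34\lambda^2\sigma_u^2\big).
\]
Apply this for $u=t-1,\dots,1$, and then use $\E e^{\lambda a_0}=e^{\lambda^2\E a_0^2/2}$. We obtain
\begin{equation}\label{eq:mgf}
\E e^{\lambda a}\le e^{3\lambda^2v/4}\qquad\text{for }|\lambda|\le\kappa_j/\sqrt v .
\end{equation}

\emph{Step 3: New overflows are rare.} Define $\tilde a^{(j)}_{t,i}=a^{(j+1)}_{t,i}$ if $j<J_t$, and $\tilde a^{(j)}_{t,i}=x^i_t$ otherwise. Let
\[
o^{(j)}_{t,i}=\big(|\tilde a^{(j)}_{t,i}|-\Delta^{(j)}_{t,i}\big)_+ .
\]
Now put $v=v^{(j+1)}_{t,i}$ and $\lambda=2\kappa_j/(3\sqrt v)$. In both cases $\E\exp(\pm\lambda\tilde a^{(j)}_{t,i})\le e^{3\lambda^2v/4}$. In the first case this is \eqref{eq:mgf} at level $j+1$. In the second, $x^i_t$ is Gaussian with variance at most $v$, by (V2) and (V3).

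We have $w_+^2\le4e^{\lambda w}/(e\lambda)^2$ for all real $w$, and $\Delta^{(j)}_{t,i}\ge\kappa_j\sqrt v$. Therefore
\begin{equation}\label{eq:overflow}
\E(o^{(j)}_{t,i})^2\le\frac{8}{e^2\lambda^2}\,e^{3\lambda^2v/4-\lambda\kappa_j\sqrt v}=\frac{18\,v}{e^2\kappa_j^2}\,e^{-5(j+1)}\le\frac v6\,144^{-(j+1)} .
\end{equation}

\emph{Step 4: Propagation.} For a random sequence $\b u$, let $\|\b u\|_*^2=\sum_{t\le T}\E\|\b u_t\|^2$. By \eqref{eq:overflow} and (V2),
\[
\|\b o^{(j)}\|_*\le6^{-(j+1)}\sqrt{V/6}.
\]
Conditions (V1), (V2), (V4) and \eqref{eq:mu} imply $\tr P_t(\theta_j)\le\theta_j/15$. So Lemma \ref{lem:kalman}(c) gives $\|H^{(j)}\|\le1+\sqrt{16/15}<2.1$.

From \eqref{eq:decoder}, \eqref{eq:beta} and \eqref{eq:split},
\[
|\beta^{(j)}_{t,i}|\le2\,o^{(j)}_{t,i}+2\,|d^{(j+1)}_{t,i}|\,\mathbf 1\{j<J_t\}.
\]
It follows that
\[
\|\b d^{(j)}\|_*\le4.2\Big(6^{-(j+1)}\sqrt{V/6}+\|\b d^{(j+1)}\|_*\,\mathbf 1\{j<J_T\}\Big).
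\]
Iterating from $j=J_T$ down to $j=0$ yields
\[
\|\b d^{(0)}\|_*\le\sqrt{V/6}\sum_{j\ge1}0.7^j=\frac{7}{3\sqrt6}\sqrt V\le\sqrt V .
\]
By \eqref{eq:second}, also $\|\b a^{(0)}\|_*\le\sqrt V$. Hence $\Err_T=\|\b a^{(0)}-\b d^{(0)}\|_*^2\le4V$. \qed

\section{Proof of Theorem \ref{thm:blind}}\label{app:blind}
\emph{Upper bounds.} For $Q\in\mathcal Q_1$ we have $s_{ii}\le\sqrt{q_{ii}}=1$ and $s^2\ge\tr Q=M$. Thus $\sqrt M\le s\le M$. Theorem \ref{thm:main} with $\gamma_i=1$ gives $\bar\Err\le500Ms/C\le500\sqrt M\,s^2/C$.

For $\mathcal Q_{\rm hom}$, let the seed draw $\gamma$ uniformly from $\{2^L,2^{L+1},\dots,4^L\}$ in every slot. The sensors then follow \eqref{eq:params} with $\gamma_i=\gamma/M$ and with $\eta/(L+1)$ in place of $\eta$. The base station keeps the slots in which $\gamma$ is the unique value in $[s,2s)$, and treats the others as erasures. Since $\gamma_i\ge s/M=s_{ii}$, Theorem \ref{thm:main} gives $\bar\Err\le1000(L+1)s^2/C$.

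\emph{Lower bound for $\mathcal Q_1$.} Fix a blind policy and let $k=\sqrt M$. For each $T$, some set $B$ of $k$ sensors makes at most $kT/M$ transmissions in expectation. One set $B$ does so for infinitely many $T$. Let the sources in $B$ be independent, and let the rest be copies of one further independent walk. Then $s=k+\sqrt{M-k}\le2\sqrt M$.

For those $T$, the base station receives at most $TCk/M$ nats about the sources in $B$. Theorem \ref{thm:lower}, applied to covariance $I_k$ and rate $Ck/M$, gives
\[
\bar\Err\ge\frac{kM}{15C}\ge\frac{\sqrt M}{60}\cdot\frac{s^2}{C}.
\]

\emph{Lower bound for $\mathcal Q_{\rm hom}$.} Fix a blind policy with $\bar\Err\le\rho s^2/C$ on $\mathcal Q_{\rm hom}$, where $\rho<\infty$. By Theorem \ref{thm:lower}, $\rho\ge1/15$.

Feed all $M$ encoders the same unit-variance scalar walk $X=X_{1:T}$, and let $W_i$ be the channel outputs from sensor $i$. All estimates and information quantities below are conditional on the seed. For a set $G$ of sensors, let $m(G)$ be the minimum total squared error in estimating $X$ from $W_G=(W_i)_{i\in G}$. Write $\langle\cdot\rangle_n$ for the average over all sets $G$ of size $n$.

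Suppose $n$ divides $M$. Partition the sensors into groups of size $n$, and give each group its own independent walk. This covariance is homogeneous, with $s^2=M^2/n$. Given the seed, the groups are independent, so the total error is at least $n\sum_Gm(G)$, summed over the groups. Averaging over the finitely many partitions gives
\begin{equation}\label{eq:groups}
\langle m(G)\rangle_n\le\frac{\rho M}{nC}\,T+o(T).
\end{equation}

For $l=0,\dots,L$, let $u_l=4^{l-2}C/(\rho M)$, so that $u_l\le1$. Let $Z_l$ be $X$ plus independent white Gaussian noise of variance $u_l^{-2}$. Define
\[
h_l(n)=\frac1n\big\langle\MI(X;W_G\mid Z_l)\big\rangle_n .
\]
The $W_i$ are independent given $(X,Z_l)$. So for $i\notin G$,
\[
\MI(X;W_i\mid W_G,Z_l)=\MI(X;W_i\mid Z_l)-\MI(W_G;W_i\mid Z_l),
\]
which does not increase as $G$ grows. Thus $nh_l(n)$ is concave in $n$ and vanishes at $n=0$, and $h_l(n)$ is nonincreasing. Also $h_l\ge0$ and $h_0(1)\le TC/M$. With $n_l=4^{l-1}$, telescoping gives
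\begin{equation}\label{eq:telescope}
\frac{TC}{M}\ge\sum_{l=1}^L\big(h_{l-1}(n_l)-h_l(n_l)\big).
\end{equation}

Since $Z_l$ and $W_G$ are independent given $X$,
\[
\MI(X;W_G\mid Z_l)=\MI(X;W_G)-\MI(X;Z_l)+\MI(X;Z_l\mid W_G).
\]
By Lemma \ref{lem:info}, the last term lies between $0$ and $u_l^2m(G)/2$. Therefore
\[
2n_l\big(h_{l-1}(n_l)-h_l(n_l)\big)\ge F_T(u_l^{-2})-F_T(u_{l-1}^{-2})-u_l^2\langle m(G)\rangle_{n_l},
\]
where $F_T$ refers to the scalar walk. By Lemma \ref{lem:wiener}, $F(u^{-2})=2\arsinh(u/2)$, which lies in $[0.9u,u]$ for $u\le1$. Using \eqref{eq:groups}, the right side is at least $(0.9-\frac14-\frac14)u_lT-o(T)$.

Each term of \eqref{eq:telescope} is thus at least $TC/(20\rho M)-o(T)$. Letting $T\to\infty$ gives $\rho\ge L/20$. \qed

\section{Proof of Theorem \ref{thm:A}}\label{app:A}
\emph{A formula for $F$.} Let $G(\omega)=I+A^2-2A\cos\omega=(I-A)^2+4A\sin^2(\omega/2)$. It is positive definite and nondecreasing on $(0,\pi]$. We first verify the Szeg\H{o}-type formula
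\begin{equation}\label{eq:szego}
F(\theta)=\frac1\pi\int_0^\pi\varphi(\omega,\theta)\,d\omega,\qquad\varphi(\omega,\theta)=\log\det\big(I+SG(\omega)^{-1}S/\theta\big).
\end{equation}
Let $Z$ be the $T\times T$ lower shift and $B=I-Z\otimes A$. Then $K_T=B^{-1}(I\otimes Q)B^{-T}$ and $\det B=1$, so $F_T(\theta)=\log\det(BB^T+I\otimes Q/\theta)$.

Add $\b e_1\b e_1^T\otimes A^2$ inside this determinant. Because $\|B^{-1}\|\le T$, the logarithm changes by at most $M\log(1+T^2)$. Diagonalizing $Z+Z^T$ turns the new matrix into the blocks $G(k\pi/(T+1))+Q/\theta$ for $k=1,\dots,T$. The function $\log\det(G(\omega)+Q/\theta)$ is monotone and integrable, so its Riemann sums converge. Since $\int_0^\pi\log\det G(\omega)\,d\omega=0$, we obtain \eqref{eq:szego}. In particular, $F$ is continuous and decreases from $\infty$ to $0$.

\emph{Decay of $F$.} We claim that for $n\ge1$,
\begin{equation}\label{eq:decay}
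F(n^2\theta)\le\frac{F(\theta)+e^{F(\theta)}-1}{n}.
\end{equation}
For $c\ge1$ and $c\omega\le\pi$, we have $G(c\omega)\preceq c^2G(\omega)$. If $\omega\le\pi/n$, taking $c=n$ gives $\varphi(\omega,n^2\theta)\le\varphi(n\omega,\theta)$. These frequencies contribute at most $F(\theta)/n$.

If $\omega>\pi/n$, take $c=\pi/\omega$ and use $\log\det(I+Y)\le\tr Y\le\det(I+Y)-1$ for $Y\succeq0$. This gives
\[
\varphi(\omega,n^2\theta)\le\frac{\pi^2}{n^2\omega^2}\big(e^{\varphi(\pi,\theta)}-1\big).
\]
Since $\varphi$ is nonincreasing in $\omega$, we have $\varphi(\pi,\theta)\le F(\theta)$. Integrating over $(\pi/n,\pi]$ proves \eqref{eq:decay}.

\emph{Choice of parameters.} Choose $\theta_*$ with $F(\theta_*)=3C$. By \eqref{eq:converse}, $D(C)\ge C\theta_*$. Since $C\le\log2$, convexity gives $e^{3C}-1\le7C/\log2$, and so $F(n^2\theta_*)\le14C/n$.

The Riccati recursion is monotone and starts from a known state, so $P_t(\theta)$ increases with $t$. By Lemma \ref{lem:kalman}(d), it has a finite limit $P(\theta)$ with $\log\det(I+P(\theta)/\theta)=F(\theta)$. Hence $\tr P(\theta)\le\theta(e^{F(\theta)}-1)$.

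Run the MP policy with $\theta=3600^2\theta_*$ and $v^{(j)}_{t,i}=2[P(\theta_j)]_{ii}$, with equality in (V4). Condition (V1) is clear. Lemma \ref{lem:kalman}(e) gives (V2), and gives (V3) for a suitable sequence $J_t$. For $n=3600\cdot2^j$ we have $e^{14C/n}-1\le15C/n$. Therefore
\[
\sum_iv^{(j)}_{t,i}\le\frac{C\theta_j}{120\cdot2^j},\qquad\sum_{i,j}\mu^{(j)}_{t,i}\le\frac C\eta\sum_{j\ge0}\frac{j+1}{2^{j+2}}\le1 .
\]
Theorem \ref{thm:mp} now gives $\Err_T/T\le C\theta/30=432000\,C\theta_*\le432000\,D(C)$. \qed

\section{Proof of Theorem \ref{thm:general}}\label{app:general}
Divide slot $t$ into $m_t\ge\max\{1,\,54\,\E\|\b x_t\|^2/(\eta\theta)\}$ mini-slots. Define a new Gaussian process $\b x'$ equal to $\b x_t/\sqrt{m_t}$ in each of them. The map $\b x\mapsto\b x'$ is an isometry, so it leaves $F_T$ unchanged at the end of each original slot.

Run the MP policy on $\b x'$, with $v^{(j)}$ equal to twice the prediction variances of $\b x'$ at noise level $\theta_j$, and with equality in (V4). Conditions (V1)--(V3) follow from Lemma \ref{lem:kalman}(e). In each mini-slot of slot $t$, the selection probabilities sum to at most
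\[
\frac{30\,\E\|\b x_t\|^2}{m_t\eta\theta}\sum_{j\ge0}(j+1)4^{-j}\le1 .
\]
All prediction covariances of $\b x'$ are at most $\theta I$, and $w\le2\log(1+w)$ on $[0,1]$. By Lemma \ref{lem:kalman}(d), the sum $V_j$ of $v^{(j)}$ over all sensors and all mini-slots up to slot $T$ satisfies $V_j\le4\theta_jF_T(\theta_j)$.

Let $\hat{\b x}_t$ be $m_t^{-1/2}$ times the sum of the $m_t$ estimates made in slot $t$. By the Cauchy--Schwarz inequality and Theorem \ref{thm:mp}, $\Err_T\le4V_0\le16\,\theta F_T(\theta)$. The expected number of transmissions is
\[
N_T=\sum_{j\ge0}\frac{15(j+1)V_{j+1}}{\eta\theta_j}\le\frac{240}{C}\sum_{j\ge1}jF_T(4^j\theta).
\]

For the last claim, assume $K_T\ne0$, so that $\ell\ge1$. Let $w$ be an eigenvalue of $K_T/\theta$. Then $1+w\le4^\ell$, and for $j>\ell$,
\[
\log(1+4^{-j}w)\le4^{\ell-j}\frac{w}{1+w}\le4^{\ell-j}\log(1+w).
\]
Hence
\[
\sum_{j\ge1}jF_T(4^j\theta)\le\Big(\frac{\ell(\ell+1)}2+\frac\ell3+\frac49\Big)F_T(\theta)\le2\ell^2F_T(\theta),
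\]
and $\Err_T+2\theta CN_T\le(16+960\,\ell^2)\,\theta F_T(\theta)\le1000\,\ell^2\,\theta F_T(\theta)$. \qed

\end{document}
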